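\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\edge}{\operatorname{edge}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\conv}{\operatorname{conv}}

\title{Batch Value-function Approximation:\\ Weak Completeness Is Necessary and Sufficient}
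\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize when $Q^\star$ can be learned from polynomially many batch samples with a realizable function class. The condition is \emph{weak completeness}: a helper class of polynomial log-size contains, for every inaccurate candidate $f$, a function that is slightly closer to the Bellman backup $\T f$ than $f$ is. Our main result is that this condition is necessary under \emph{any} assumption on the dynamics and the data, provided that rewards are noisy and the dynamics share a little known randomness, such as a chance of termination. From an arbitrary learner that uses $n$ samples, we extract helpers with which minimax Bellman residual minimization learns from about $n^2$ samples, and the square is unavoidable. Versions of the result hold for policy learning, trajectory data, and confidence sets. When the assumption is convex or closed under disjoint unions, the characterization becomes an explicit formula for the sample complexity of every finite function class.
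\end{abstract}

\section{Introduction}
Under which assumptions can $Q^\star$ be learned from a batch dataset of polynomial size? For a long time, every answer in reinforcement learning (RL) involved \emph{Bellman completeness}, which asks the function class to contain the backup of each of its members, or a comparably strong substitute. \citet{xie21} showed that realizability is enough when the data cover every next-state distribution. \citet{foster22} showed that it is not enough under the standard notion of coverage. The field thus has a list of sufficient conditions, each with its own algorithm, and a list of counterexamples. Neither list says whether the next assumption will call for a new algorithmic idea.

In this paper we give a condition that is both necessary and sufficient. Completeness requires a function that \emph{equals} $\T f$. Weak completeness only requires a \emph{helper} that predicts $\T f$ better than $f$ does, by an inverse-polynomial margin. We prove that whenever any algorithm learns $Q^\star$ with polynomially many samples, a small class of such helpers exists (Theorem~\ref{thm:main}). The theorem applies to every finite function class and to arbitrary sets of dynamics and data distributions that share some known randomness. It follows that the minimax algorithm of \citet{antos08}, given suitable helpers, matches every other algorithm up to a polynomial. Section~\ref{sec:cover} turns the condition into a dimension and evaluates it. One consequence is that standard concentrability fails only because it is not a convex constraint on the dynamics.

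The result has three limitations. First, necessity concerns learners that tolerate noisy rewards, and it needs the shared randomness (Assumption~\ref{asm:noise}). Section~\ref{sec:limits} shows that the latter cannot be dropped, and gives a converse without it for algorithms that output valid confidence sets. Second, for policy learning we characterize guarantees that hold uniformly over a set of state distributions, and not the return from a single initial state. Third, the characterization is statistical: the helpers depend on the assumption, and we do not address computation.

\section{Related Work}
\para{Sufficient Conditions} Polynomial guarantees are known under completeness \citep{antos08,chen19}, with a class of importance weights \citep{xie20}, and under pushforward concentrability \citep{xie21}. \citet{zw22} study general test functions for the Bellman error, and \citet{fs11} select models by regressing $\T f$. Closest to our condition is that of \citet{zanette23}, who analyzes the minimax algorithm when projecting $\T f$ onto the class removes a fixed fraction of the Bellman error. The sufficiency half of Theorem~\ref{thm:main} is a variant of these results. Our contribution is the converse.

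\para{Lower Bounds and Characterizations} \citet{foster22} proved the hardness conjecture of \citet{chen19}, and \citet{zanette21} showed that a linear class can be hard under the best data distribution. For policy evaluation, \citet{jia24} give upper and lower bounds in terms of the concentrability of an aggregated model. \citet{liu26} bound suboptimality by a decision term plus an estimation term, and list three conditions that control the latter. These lower bounds construct particular hard families. To our knowledge, no earlier result gives a necessary and sufficient condition for an arbitrary given family.

\para{Testing and Prediction} Turning a distinguisher into a weak predictor by a hybrid argument goes back to \citet{yao82}. It underlies the equivalence of learning and refutation \citep{vadhan17,kothari18}, and \citet{dwork25} apply it to distribution testers. In RL the null hypothesis $f=\T f$ involves the unknown dynamics, and the predictor must not see the next state. To obtain the optimal exponent we use the stability of bagging \citep{soloff24}. Section~\ref{sec:cover} follows the classical idea of testing between convex sets \citep{lecam73,birge83}. The duality step in Theorem~\ref{thm:valid} parallels the description of e-variables for moment constraints \citep{larsson25}.

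\section{Preliminaries}
\subsection{Markov Decision Processes}
Fix finite state and action spaces $\Scal,\Acal$ and a discount factor $\gamma\in[0,1)$. An MDP assigns to each $(s,a)$ a joint distribution of a reward $r\in[-B,B]$ and a next state $s'$, where $B\ge4$. Let $R(s,a)$ be the mean of $r$ and $P(\cdot|s,a)$ the law of $s'$. Write $V_f(s)=\max_af(s,a)$ and $\T f=R+\gamma PV_f$. The optimal value function $Q^\star$ is the unique fixed point of $\T$.

\subsection{Batch Data}
The dataset consists of i.i.d.\ tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. We write $\langle u,v\rangle_\mu=\E_\mu[uv]$ and $\|u\|_{2,\mu}^2=\langle u,u\rangle_\mu$. An \emph{environment} $e=(P,\mu,d_0)$, where $d_0$ is the initial distribution, specifies everything except the rewards. What is assumed about the dynamics and the data is represented by a set $\K$ of environments, known to the learner. For necessity we place one restriction on $\K$.

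\begin{assumption}\label{asm:noise}
There are a kernel $P_0$ and a number $\eta\in[4/B,1]$ such that $P(s'|s,a)\ge\eta P_0(s'|s,a)$ for all environments in $\K$ and all $s,a,s'$.
\end{assumption}

For example, it is enough that each step terminates or resets the episode with probability at least $\eta$. Values will be normalized to $[-1,1]$, so the learner must tolerate rewards that exceed this range by the polynomial factor $4/\eta$.

\subsection{Value-function Approximation}
The learner is given a finite class $\F\subset[-1,1]^{\Scal\times\Acal}$, and $\K$ may be related to $\F$ in any way. An \emph{instance} is an environment in $\K$ together with any rewards for which $Q^\star\in\F$. Thus realizability and boundedness are all that is assumed about the rewards. Given $P$, we have $Q^\star=f$ exactly when the mean reward is $R_f:=f-\gamma PV_f\in[-2,2]$. Hence, on an instance with $Q^\star=f^\star$,
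\begin{equation}\label{eq:be}
f-\T f=R_f-R_{f^\star}.
\end{equation}

\begin{definition}[Weak completeness]\label{def:weak}
Let $\G\subset[-2,2]^{\Scal\times\Acal}$ be a finite nonempty class of \emph{helpers}. On a given instance, define
\[
\edge_\G(f):=\max_{g\in\G}\Big(\|f-\T f\|_{2,\mu}^2-\|g-\T f\|_{2,\mu}^2\Big).
\]
We call $\G$ \emph{$(\eps,\alpha)$-weakly complete} if, on every instance, each $f\in\F$ with $\|f-Q^\star\|_e>\eps$ has $\edge_\G(f)\ge\alpha$. Here $\|\cdot\|_e$ is the error measure introduced below.
\end{definition}

With $w=f-g$ and $b=f-\T f$, the quantity in parentheses is
\begin{equation}\label{eq:gain}
\Gamma(w,b):=2\langle w,b\rangle_\mu-\|w\|_{2,\mu}^2\ \le\ \|b\|_{2,\mu}^2 .
\end{equation}

\subsection{Polynomial Learning}
Each environment comes with a seminorm $\|\cdot\|_e\le\|\cdot\|_\infty$ that measures error. Possible choices are $\|\cdot\|_\infty$, $\|\cdot\|_{2,\mu}$, and the largest $\ell_1$ norm weighted by a state-action distribution that some nonstationary policy reaches from $d_0$. Under the last choice, the greedy policy of $f$ loses at most $2\|f-Q^\star\|_e/(1-\gamma)$ in return.

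For $\eps\in(0,1]$, an \emph{$(n,\eps)$-learner} is a possibly randomized map from $n$ samples to a function $y\in[-1,1]^{\Scal\times\Acal}$ with $\E\|y-Q^\star\|_e\le\eps$ on every instance. Put $Z:=3|\Scal|^2|\Acal|$. Since $\ln Z$ is of the order of the number of bits in one transition, we count it as a polynomial quantity. Proposition~\ref{prop:nostates} gives a version without it.

\section{Algorithm and the Guarantee}
If $f=Q^\star$, then $f(s,a)$ is the best predictor of $r+\gamma V_f(s')$. So any helper that predicts this target better refutes $f$, even if the helper is itself far from $\T f$. Algorithm~\ref{alg:main} returns the candidate that is hardest to improve on. It is the minimax algorithm of \citet{antos08}, except that each helper is averaged with the candidate. This midpoint device, familiar from model aggregation, keeps the variance under control.

\begin{algorithm}[h]
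\caption{Minimax Bellman residual minimization with helpers}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dataset $D$, candidates $\F$, helpers $\G$.
\STATE Let $L_D(g;f)$ be the average of $(g(s,a)-r-\gamma V_f(s'))^2$ over $D$.
\STATE For each $f\in\F$, set $\score(f)\gets\max_{g\in\G}\big[L_D(f;f)-L_D(\tfrac{f+g}{2};f)\big]$.
\STATE \textbf{Output:} $\hat f\in\arg\min_{f\in\F}\score(f)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\K$ and $\F$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\G$ is $(\eps,\alpha)$-weakly complete and $|D|>40B^2\ln(2|\F||\G|/\delta)/\alpha$, then on every instance $\|\hat f-Q^\star\|_e\le\eps$ with probability at least $1-\delta$.
\item[(b)] Under Assumption~\ref{asm:noise}, if an $(n,\eps)$-learner exists, then there is a $(3\eps,\alpha)$-weakly complete class $\G$ with
\[
\alpha=\frac{2\eps^2}{\eta n},\qquad \ln|\G|\le\ln|\F|+2n\ln Z .
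\]
\end{enumerate}
\end{theorem}

Take $B=4/\eta$ and combine the two parts. If any algorithm achieves error $\eps$ from $n$ samples, then Algorithm~\ref{alg:main}, with suitable helpers, achieves error $3\eps$ from
\[
O\!\left(\frac{n^2\ln Z+n\ln(|\F|/\delta)}{\eta\,\eps^2}\right)
\]
samples. The helpers are fixed before the data are seen, and one class serves all of $\K$. This is so even though $\K$ may contain exponentially many kernels in $|\Scal|$, whose backups no small class approximates.

The familiar assumptions are particular sources of helpers. Under completeness, $\G=\F$ attains the upper bound in Eq.\eqref{eq:gain}, and concentrability makes this bound large for inaccurate $f$. If a weight function $w$ with $\|w\|_\infty\le C$ detects an average Bellman error $\langle w,f-\T f\rangle_\mu\ge\kappa$, where $0<\kappa\le C$, then the helper $f-\kappa w/C^2$ gives edge at least $\kappa^2/C^2$. Pushforward concentrability is treated in Section~\ref{sec:cover}.

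Section~\ref{sec:extract} shows how to extract helpers from a single statistic, and Section~\ref{sec:proof} derives the theorem.

\section{Extracting Helpers from an Arbitrary Statistic}\label{sec:extract}
Assumption~\ref{asm:noise} is in force in this section. It lets us pay all reward on transitions whose next state carries no information about $P$.

\begin{definition}\label{def:canon}
The \emph{canonical instance} $(e,f)$ responds to $(s,a)$ as follows. With probability $\eta$, it draws $s'\sim P_0(\cdot|s,a)$ and, independently, $r=\pm4/\eta$ with probabilities $(1\pm R_f(s,a)/4)/2$. Otherwise it draws $s'$ from $(P-\eta P_0)(\cdot|s,a)/(1-\eta)$ and sets $r=0$.
\end{definition}

This MDP has kernel $P$ and mean reward $R_f$, so it is an instance with $Q^\star=f$. Its samples lie in a set $\Z$ of size $Z$. We write $\E_{e,f}$ for the expectation over $n$ of them.

\begin{proposition}\label{prop:extract}
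For every $T:\Z^n\to[-1,1]$ and $\eps\in(0,1]$ there is a class $\W_T\subset[-1,1]^{\Scal\times\Acal}$ of size at most $2Z^{2n-1}$ such that, for all $e\in\K$ and $f,f^\star\in\F$,
\[
|\E_{e,f}T-\E_{e,f^\star}T|\ge\eps\quad\Longrightarrow\quad\max_{w\in\W_T}\Gamma(w,R_f-R_{f^\star})\ge\frac{2\eps^2}{\eta n}.
\]
\end{proposition}

\subsection{Warm up: $n=1$}
Let $w(s,a)=\frac12\E_{s'\sim P_0(\cdot|s,a)}[T(s,a,4/\eta,s')-T(s,a,-4/\eta,s')]$. The two canonical instances differ only in the bias of the sign of $r$, so
\[
\E_{e,f}T-\E_{e,f^\star}T=\tfrac{\eta}{4}\,\langle w,R_f-R_{f^\star}\rangle_\mu .
\]
By Eq.\eqref{eq:be}, a one-sample statistic therefore measures a weighted Bellman error. The weight does not depend on the environment, because the next state is averaged under the common kernel $P_0$.

\subsection{The General Case}
\para{Technical Challenge \& Proof Idea} Freezing all but one of the samples gives a one-sample statistic, and there are few ways to freeze them. A hybrid argument finds one whose weight has correlation of order $1/n$ with the Bellman error. That weight may have constant norm, which would give an edge of only $1/n^2$. We therefore first average $T$ over random halves of a dataset of size $2n$. This preserves its mean and reduces the squared norm of a typical weight to order $1/n$.

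\subsubsection{Stability}
In the next two lemmas, $\Z$ may be any finite set. Put $m=2n$, and let $I$ be a uniformly random sequence of $n$ distinct indices in $[m]$. For $z\in\Z^m$ define
\[
U(z)=\E_I[T(z_I)],\qquad U_i(z)=\E_I[T(z_I)\mid i\notin I].
\]
Then $U$ is symmetric and $U_i$ does not depend on $z_i$. The following is a form of the stability bound of \citet{soloff24}.

\begin{lemma}\label{lem:stable}
For every $z$, $\sum_{i=1}^m(U(z)-U_i(z))^2\le2$.
\end{lemma}
\begin{proof}
Let $\xi_i=1$ if $i\in I$ and $\xi_i=-1$ otherwise. Both values have probability $1/2$, so $c_i:=U(z)-U_i(z)=\E_I[T(z_I)\xi_i]$. Since $\sum_i\xi_i=0$, we have $\E[\xi_i\xi_j]=-1/(m-1)$ for $i\ne j$. Hence $\E(\sum_ic_i\xi_i)^2\le\frac{m}{m-1}\sum_ic_i^2\le2\sum_ic_i^2$. By Cauchy--Schwarz,
\[
\textstyle\sum_ic_i^2=\E_I\big[T(z_I)\sum_ic_i\xi_i\big]\le\big(2\sum_ic_i^2\big)^{1/2}.\qedhere
\]
\end{proof}

\subsubsection{Interpolation}
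Let $z_\omega^+,z_\omega^-$ for $\omega\in\Omega$ be pairwise distinct elements of $\Z$. For $D\in\Z^{m-1}$ and $\sigma\in\{\pm1\}$ define
\[
\partial_D(\omega)=\tfrac12\big(U(z^+_\omega,D)-U(z^-_\omega,D)\big),\qquad h_{\sigma,D}=\tfrac{\sigma\eps}{3}\,\partial_D .
\]
The first index belongs to $I$ with probability $1/2$, so $|\partial_D|\le1/2$ and $|h_{\sigma,D}|\le1/6$.

\begin{lemma}\label{lem:interp}
Let $p_0,p_1$ be distributions on $\Z$ that agree outside the points $z_\omega^\pm$ and satisfy $p_k(z_\omega^\pm)=q(\omega)(1\pm u_k(\omega))/2$ with $|u_k|\le1/2$. Suppose $|\E_{p_1^n}T-\E_{p_0^n}T|\ge\eps$. Then there are a sign $\sigma$ and a mixture $p_\tau=(1-\tau)p_0+\tau p_1$ such that
\[
\E_{D\sim p_\tau^{m-1}}\sum_\omega q(\omega)\Big[2h_{\sigma,D}(\omega)\,(u_1-u_0)(\omega)-h_{\sigma,D}(\omega)^2\Big]\ge\frac{\eps^2}{6n}.
\]
\end{lemma}
\begin{proof}
The function $\psi(\tau)=\E_{p_\tau^m}U=\E_{p_\tau^n}T$ is a polynomial. By the product rule and the symmetry of $U$,
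\[
\psi'(\tau)=m\,\E_D\sum_\omega q(\omega)\,\partial_D(\omega)\,(u_1-u_0)(\omega).
\]
By the mean value theorem we can choose $\tau\in(0,1)$ and $\sigma$ with $\sigma\psi'(\tau)\ge\eps$.

Now draw $(z_1,D)\sim p_\tau^m$. Given $D$ and the event $z_1\in\{z_\omega^+,z_\omega^-\}$, which has probability $q(\omega)$, the variance of $U$ is $(1-u_\tau(\omega)^2)\,\partial_D(\omega)^2$, where $u_\tau=(1-\tau)u_0+\tau u_1$. Therefore
\[
\frac34\,\E_D\sum_\omega q(\omega)\partial_D(\omega)^2\le\E\operatorname{Var}(U\mid D)\le\E(U-U_1)^2\le\frac2m .
\]
The first step is the law of total variance, and the second holds because $U_1$ is a function of $D$. The third uses Lemma~\ref{lem:stable} and exchangeability. Thus $\E_D\sum_\omega q\,\partial_D^2\le3/m$, and the expectation in the lemma is at least
\[
\frac{2\eps}{3}\cdot\frac{\eps}{m}-\frac{\eps^2}{9}\cdot\frac3m=\frac{\eps^2}{6n}.\qedhere
\]
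\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:extract}}
Let $\omega$ range over triples $(s,a,s')$, and let $z_\omega^\pm=(s,a,\pm4/\eta,s')$. Let $\W_T$ consist of the functions
\[
w_{\sigma,D}(s,a)=4\,\E_{s'\sim P_0(\cdot|s,a)}\big[h_{\sigma,D}(s,a,s')\big].
\]
There are at most $2Z^{2n-1}$ of them, they are bounded by $2/3$, and they do not depend on $e$, $f$ or $f^\star$.

Let $p_0$ and $p_1$ be the sample laws of $(e,f^\star)$ and $(e,f)$, and put $b=R_f-R_{f^\star}$. They have the form required by Lemma~\ref{lem:interp}, with $q(s,a,s')=\eta\mu(s,a)P_0(s'|s,a)$, $u_0=R_{f^\star}/4$ and $u_1=R_f/4$. Since $b$ does not depend on $s'$, Jensen's inequality gives
\begin{equation}\label{eq:convert}
\Gamma(w_{\sigma,D},b)\ge\frac{16}{\eta}\sum_\omega q(\omega)\Big[2h_{\sigma,D}(\omega)\,(u_1-u_0)(\omega)-h_{\sigma,D}(\omega)^2\Big].
\end{equation}
By Lemma~\ref{lem:interp}, the right-hand side is at least $16\eps^2/(6\eta n)\ge2\eps^2/(\eta n)$ for some $(\sigma,D)$. \qed

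\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\para{Part (a)} Fix $f\in\F$ and $g\in\G$, and put $w=f-g$, $b=f-\T f$ and $\delta_f=f(s,a)-r-\gamma V_f(s')$. The difference $L_D(f;f)-L_D(\frac{f+g}2;f)$ is the empirical mean $\hat X$ of $X=w\delta_f-w^2/4$, and
\[
\E X=\langle w,b\rangle_\mu-\tfrac14\|w\|_{2,\mu}^2=\tfrac12\Gamma(w,b)+\tfrac14\|w\|_{2,\mu}^2 .
\]
We have $|w|\le3$ and $|\delta_f-w/4|\le2B$, so $|X|\le6B$ and $\E X^2\le4B^2\|w\|_{2,\mu}^2$. Let $\ell=\ln(2|\F||\G|/\delta)$ and $\beta=10B^2\ell/|D|$, so that $4\beta<\alpha$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all pairs $(f,g)$ satisfy
\[
|\hat X-\E X|\le\sqrt{\frac{8B^2\|w\|_{2,\mu}^2\,\ell}{|D|}}+\frac{8B\ell}{|D|}\le\tfrac14\|w\|_{2,\mu}^2+\beta .
\]
As $b=0$ for $f=Q^\star$, on this event
\begin{equation}\label{eq:score}
\score(Q^\star)\le\beta,\qquad\score(f)\ge\tfrac12\edge_\G(f)-\beta\quad\text{for all }f\in\F .
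\end{equation}
Hence $\edge_\G(\hat f)\le4\beta<\alpha$, and weak completeness gives $\|\hat f-Q^\star\|_e\le\eps$.

\para{Part (b)} For $x\in\Scal\times\Acal$, let $T_x:\Z^n\to[-1,1]$ be the learner's output $y(x)$, averaged over its internal randomness. Define
\[
\G=\{f-w:\ f\in\F,\ x\in\Scal\times\Acal,\ w\in\W_{T_x}\}.
\]
Since $2|\Scal||\Acal|\le Z$, we have $|\G|\le|\F|Z^{2n}$.

Take any instance, with environment $e$ and $Q^\star=f^\star$, and any $f\in\F$ with $\|f-f^\star\|_e>3\eps$. The learner succeeds on the two canonical instances, so Jensen's inequality gives $\|\E_{e,f}y-f\|_e\le\eps$ and $\|\E_{e,f^\star}y-f^\star\|_e\le\eps$. Therefore
\[
\max_x|\E_{e,f}T_x-\E_{e,f^\star}T_x|\ge\|\E_{e,f}y-\E_{e,f^\star}y\|_e>\eps .
\]
Proposition~\ref{prop:extract} provides $w$ with $f-w\in\G$ and $\Gamma(w,R_f-R_{f^\star})\ge\alpha$. By Eq.\eqref{eq:be}, $R_f-R_{f^\star}$ is the Bellman error of $f$ on the given instance, whether or not it is canonical. So $\edge_\G(f)\ge\alpha$. \qed

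\section{Discussions and Conclusions}
Proofs not given in this section are in Appendix~\ref{app:proofs}.

\subsection{Application to Coverage Assumptions}\label{sec:cover}
Suppose that $\mu$, $d_0$ and the seminorm $\|\cdot\|$ are the same in all environments, so that $\K$ is a set of kernels. The helpers can then be eliminated from the characterization. For $\K'\subset\K$ define
\[
b^P_{f,f'}=f-f'-\gamma P(V_f-V_{f'}),\qquad \sep(\K';f,f')=\inf_{P\in\conv\K'}\|b^P_{f,f'}\|_{2,\mu}^2 .
\]
The separation is small when some \emph{mixture} of kernels lets $f$ and $f'$ nearly solve the same Bellman equation on the data.

\begin{definition}
Let $\dim_{\eps,\alpha}(\K,\F)$ be the logarithm of the least $k$ such that, for each $f,f'\in\F$ with $\|f-f'\|>\eps$, $\K$ is a union of $k$ sets $\K'$ with $\sep(\K';f,f')\ge\alpha$. It is $\infty$ if there is no such $k$.
\end{definition}

\begin{proposition}\label{prop:dim}
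Every $(\eps,\alpha)$-weakly complete class has $\ln|\G|\ge\dim_{\eps,\alpha}(\K,\F)$. If this dimension is finite, some $(\eps,\alpha/3)$-weakly complete class has $\ln|\G|\le\dim_{\eps,\alpha}(\K,\F)+2\ln|\F|$.
\end{proposition}
\begin{proof}
Fix a pair with $\|f-f'\|>\eps$. The sets $\{P\in\K:\Gamma(f-g,b^P_{f,f'})\ge\alpha\}$ for $g\in\G$ cover $\K$. The defining inequality is affine in $P$, so it persists on the convex hull, and Eq.\eqref{eq:gain} bounds the separation.

Conversely, for each pair and each set $\K'$ of its cover, let $w$ minimize $\|\cdot\|_{2,\mu}$ over the closure of the convex set $\{b^P_{f,f'}:P\in\conv\K'\}$. Then $|w|\le4$, and $\langle w,b^P_{f,f'}\rangle_\mu\ge\|w\|^2_{2,\mu}\ge\alpha$ for all $P\in\conv\K'$. The helper $f-w/4$ gives edge at least $(\frac12-\frac1{16})\alpha\ge\alpha/3$.
\end{proof}

Under Assumption~\ref{asm:noise}, polynomial learning is therefore possible exactly when this dimension is polynomial at an inverse-polynomial scale $\alpha$. Model-based methods correspond to covering $\K$ by singletons. For two broad kinds of assumptions, the opposite extreme of a single set is already nearly optimal. Define
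\[
\rho(\eps)=\min\{\sep(\K;f,f'):\ f,f'\in\F,\ \|f-f'\|>\eps\}.
\]
Let $\K^M$ consist of the \emph{disjoint unions} of $M$ members of $\K$. The states are $\Scal\times[M]$, block $i$ follows its own $P_i\in\K$, and the data and initial distributions choose a block uniformly. Functions in $\F$ ignore the block, and the seminorm is averaged over blocks.

\begin{theorem}\label{thm:closed}
\begin{enumerate}
\item[(a)] On $\K$ and on every $\K^M$, there is an $(n,2\eps)$-learner with $n=O\big(B^2\ln(2|\F|/\eps)/\rho(\eps)\big)$.
\item[(b)] If $\K$ is convex, every $(n,\eps)$-learner has $n\ge3B^2/(8\rho(8\eps))$.
\item[(c)] Under Assumption~\ref{asm:noise}, if every $\K^M$ has an $(n,\eps)$-learner, then $n\ge2\eps^2/(\eta\rho(3\eps))$.
\end{enumerate}
\end{theorem}

\para{Concentrability Suffices on Any Convex Set} Let $\K$ be convex, and use the norm $\|\cdot\|_{2,\mu}$. Suppose that under each $P\in\K$, every state-action distribution reachable from $\mu$ is at most $C\mu$. Put $u=f-f'$, $b=b^P_{f,f'}$ and $\pi(s)\in\arg\max_a|u(s,a)|$. Then $|u|\le|b|+\gamma P^\pi|u|$, and iterating gives $\|u\|_{2,\mu}\le\sqrt C\|b\|_{2,\mu}/(1-\gamma)$. So $\rho(\eps)\ge(1-\gamma)^2\eps^2/C$, and realizability is enough. The pushforward assumption of \citet{xie21} defines one such convex set. Their on-policy example, with one action and $\mu P=\mu$, defines another.

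\para{Why Concentrability Fails in General} Concentrability is preserved by disjoint unions, so by Theorem~\ref{thm:closed} what matters is its convex hull. Take one action, initial state $s_0$, further states $s_1,s_2$, and a terminal state $\bot$. Let $\mu$ be uniform on $\{s_0,s_1,\bot\}$. One kernel moves $s_0\to s_1$ with probability $1/2$, another moves $s_1\to s_2$ with probability $1/2$, and all other moves go to $\bot$. Both have concentrability at most $3$ from $s_0$. For their average, $f'=0$ and $f=(\gamma^2/16,\gamma/4,1,0)$ on $(s_0,s_1,s_2,\bot)$ give $\|b^P_{f,f'}\|_{2,\mu}=0$. Thus, for $\gamma>0$ and $B\ge8$, no sample size estimates the initial value on all $\K^M$. This recovers the barrier of \citet{foster22} for value estimation.

\para{Constraints on Next-state Distributions} Let $\K$ contain all kernels whose rows lie in a compact convex set $\mathcal P$. The infimum can then be taken one row at a time:
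\[
\sep(\K;f,f')=\E_\mu\Big[\operatorname{dist}\big((f-f')(s,a),\ \gamma I_{f,f'}\big)^2\Big],\qquad I_{f,f'}=\{\E_p[V_f-V_{f'}]:p\in\mathcal P\}.
\]
This identifies the weakest data assumption for such $\K$: the data must visit pairs $(s,a)$ at which $f-f'$ leaves the interval $\gamma I_{f,f'}$. Taking $\mathcal P=\Delta(\Scal)$ determines which classes can be learned with no assumption on the dynamics. Appendix~\ref{app:kernel} evaluates the formula for kernel classes.

\subsection{Application to Policy Learning and Model Selection}
A good policy may be easier to find than $Q^\star$. For a stochastic policy $\pi$, let $\Delta_f^\pi(s,a)=V_f(s)-\E_{a'\sim\pi(s)}f(s,a')$. By the performance difference identity, the loss in return of $\pi$ is $(1-\gamma)^{-1}$ times the mean of $\Delta^\pi_{Q^\star}$ under its occupancy. In particular, $\|\Delta^\pi_{Q^\star}\|_\infty$ is within a factor $1-\gamma$ of $\|V^\star-V^\pi\|_\infty$. For this objective, the helpers need only leave candidates that agree on a policy.

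\begin{theorem}\label{thm:policy}
Say that $\G$ is \emph{$(\eps,\alpha)$-decisive} if, on every instance, a single policy $\pi$ has $\|\Delta^\pi_f\|_e\le\eps$ for all $f\in\F$ with $\edge_\G(f)<\alpha$.
\begin{enumerate}
\item[(a)] If $\G$ is $(\eps,\alpha)$-decisive and the seminorm is known, the sample size in Theorem~\ref{thm:main}(a) suffices to find $\hat\pi$ with $\|\Delta^{\hat\pi}_{Q^\star}\|_e\le\eps$, with probability at least $1-\delta$.
\item[(b)] Under Assumption~\ref{asm:noise}, if an algorithm with $n$ samples has $\E\|\Delta^{\hat\pi}_{Q^\star}\|_e\le\eps$ on every instance, then there is a $(2\eps,\alpha)$-decisive class with $\alpha$ and $|\G|$ as in Theorem~\ref{thm:main}(b).
\end{enumerate}
\end{theorem}

In model selection, necessity holds for any success criterion. Suppose that a rule picks an acceptable one of $k$ candidates with probability at least $3/4$ on every instance. For each subset $J$ of the candidates, apply Proposition~\ref{prop:extract} with $\eps=1$ to the statistic $2\Pr[\text{the pick lies in }J\mid D]-1$. This gives helpers with $\ln|\G|\le\ln|\F|+k+2n\ln Z$. Whenever no candidate is acceptable for both $(e,f)$ and $(e,f^\star)$, they give $f$ edge at least $2/(\eta n)$ when $Q^\star=f^\star$.

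\subsection{On the Assumptions}\label{sec:limits}
The square, the factor $\ln Z$, and the shared randomness are all needed in Theorem~\ref{thm:main}(b).

\begin{proposition}\label{prop:tight}
Let $\gamma=1/2$, $\eps=1/4$ and $B=16$. For each $k$ there are three problems with $|\F|=2$ in which every $(3\eps,\alpha)$-weakly complete class has $\ln|\G|/\alpha\ge2k$, and which have $(n,\eps)$-learners as follows:
\begin{enumerate}
\item[(i)] $n=O(\sqrt k)$, with $|\Scal|=k+3$ and $\eta=1/2$;
\item[(ii)] $n=O(1)$, with $\ln|\Scal|=O(k)$ and $\eta=1/4$;
\item[(iii)] $n=O(1)$, with $|\Scal|=k+3$ and deterministic dynamics.
\end{enumerate}
\end{proposition}

The dependence on $|\Scal|$ disappears if the helpers may be built from transitions.

\begin{proposition}\label{prop:nostates}
Suppose that Assumption~\ref{asm:noise} holds, all environments share one seminorm, and an $(n,\eps)$-learner exists. From $O(n^2\ln(2|\F|/\delta))$ transitions, without their rewards, one can build $\G$ with $\ln|\G|=O(n+\ln(|\F|/\delta))$ such that, with probability at least $1-\delta$, every $f\in\F$ with $\|f-Q^\star\|>8\eps$ has $\edge_\G(f)\ge1/(\eta n)$.
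\end{proposition}

\para{Trajectory Data} Suppose that each sample is an episode of at most $L$ steps, generated by a behavior policy that is part of the environment and ignores rewards. Let helpers be functions of the history $(s_1,a_1,\dots,s_t,a_t)$, and let $\mu$ be the law of the history at a uniformly random $t\in[L]$.

\begin{proposition}\label{prop:traj}
Suppose that $P_0$ in Assumption~\ref{asm:noise} leads to an absorbing state, at which episodes end and all $f\in\F$ vanish. Then Theorem~\ref{thm:main} holds for episodes. In part (a), one uniformly random step of each episode is used. In part (b), $\alpha=2\eps^2/(\eta Ln)$ and $Z=(3|\Scal||\Acal|)^{L+1}$.
\end{proposition}

\para{Confidence Sets} Finally, we drop all assumptions on the dynamics and the data. Let rewards lie in a finite set $\mathcal R\subset[-B,B]$ that contains $\pm B$, and put $Z'=|\mathcal R||\Scal|^2|\Acal|$. A procedure that maps $n$ samples to a subset of $\F$ is \emph{valid} if it keeps $Q^\star$ with probability at least $2/3$, for every $\mu$ and every such MDP with $Q^\star\in\F$.

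\begin{theorem}\label{thm:valid}
For every valid procedure there is a class $\G$ with $\ln|\G|\le\ln|\F|+O(n^3\ln^2Z')$ and the following property. For every MDP with rewards in $\mathcal R$ and every $\mu$, each $f$ that the procedure discards with probability at least $2/3$ has $\edge_\G(f)\ge1/(36n^2)$.
\end{theorem}

By Eq.\eqref{eq:score}, with polynomially many samples the set $\{f:\score(f)\le\beta\}$ is valid and discards all of these candidates. The comparison holds for each MDP separately, so it includes partial coverage and deterministic dynamics.

\subsection{Conclusions}
Three questions remain open.
\begin{itemize}
\item Can the return from one initial state be characterized in the same way? The proof of Theorem~\ref{thm:policy} averages policies, and this return is not concave in the policy.
\item Under which assumptions can the helpers be found, and Algorithm~\ref{alg:main} be run, in polynomial time?
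\item What replaces weak completeness in online RL, where the learner must also find the distribution on which a helper has an edge?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Antos et al.(2008)]{antos08} A.~Antos, C.~Szepesv\'ari, and R.~Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning}, 2008.
\bibitem[Birg\'e(1983)]{birge83} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z.~Wahrsch.\ Verw.\ Gebiete}, 1983.
\bibitem[Chen and Jiang(2019)]{chen19} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
\bibitem[Dwork and Tankala(2025)]{dwork25} C.~Dwork and P.~Tankala. Efficient testing implies structured symmetry. Preprint, 2025.
\bibitem[Farahmand and Szepesv\'ari(2011)]{fs11} A.~Farahmand and C.~Szepesv\'ari. Model selection in reinforcement learning. \emph{Machine Learning}, 2011.
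\bibitem[Foster et al.(2022)]{foster22} D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem[Jia et al.(2024)]{jia24} Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.
\bibitem[Kothari and Livni(2018)]{kothari18} P.~K. Kothari and R.~Livni. Agnostic learning by refuting. \emph{ITCS}, 2018.
\bibitem[Larsson et al.(2025)]{larsson25} M.~Larsson, A.~Ramdas, and J.~Ruf. E-variables for hypotheses generated by constraints. Preprint, 2025.
\bibitem[Le~Cam(1973)]{lecam73} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1973.
\bibitem[Liu et al.(2026)]{liu26} H.~Liu, B.~Snyder, and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
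\bibitem[Soloff et al.(2024)]{soloff24} J.~A. Soloff, R.~F. Barber, and R.~Willett. Bagging provides assumption-free stability. \emph{JMLR}, 2024.
\bibitem[Vadhan(2017)]{vadhan17} S.~Vadhan. On learning vs.\ refutation. \emph{COLT}, 2017.
\bibitem[Xie and Jiang(2020)]{xie20} T.~Xie and N.~Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. \emph{UAI}, 2020.
\bibitem[Xie and Jiang(2021)]{xie21} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\bibitem[Yao(1982)]{yao82} A.~C. Yao. Theory and applications of trapdoor functions. \emph{FOCS}, 1982.
\bibitem[Zanette(2021)]{zanette21} A.~Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. \emph{ICML}, 2021.
\bibitem[Zanette(2023)]{zanette23} A.~Zanette. When is realizability sufficient for off-policy reinforcement learning? \emph{ICML}, 2023.
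\bibitem[Zanette and Wainwright(2022)]{zw22} A.~Zanette and M.~J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Kernel Classes with Unrestricted Dynamics}\label{app:kernel}
Take one action, the norm $\|\cdot\|_\infty$, and $\mathcal P=\Delta(\Scal)$. Let $\kappa\ge0$ be a positive definite kernel with $\kappa(s,s)=1$, such as a Gaussian kernel, and measure distances in its feature space. Let $\F$ be a finite subset of the unit ball of its Hilbert space that contains $0$ and every $\kappa(s,\cdot)$.

Suppose that $k$ states are pairwise more than $\sqrt{8(1-\gamma)}$ apart. The balls of radius $\sqrt{2(1-\gamma)}$ around them are disjoint, so for any $\mu$ one of them, centered at $\bar s$, has mass at most $1/k$. For $f=\kappa(\bar s,\cdot)$ we have $\gamma I_{f,0}=[\gamma\min f,\gamma]$. The function $f$ leaves this interval only inside that ball, and by at most $1-\gamma$. Hence $\rho(\eps)\le(1-\gamma)^2/k$ for $\eps<1$.

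Conversely, let $\mu$ be uniform on a cover of $\Scal$ with $k'$ centers and radius $(1-\gamma)\eps/4$. Each $u=f-f'$ is $2$-Lipschitz. If $\|u\|_\infty>\eps$, some center has $|u|\ge\gamma\|u\|_\infty+(1-\gamma)\eps/2$, so $\rho(\eps)\ge(1-\gamma)^2\eps^2/(4k')$.

By Theorem~\ref{thm:closed}, the sample complexity under the best data distribution therefore lies between a packing number and a covering number of the state space, up to polynomial factors. For every such kernel, learning costs as much as discretizing the states.

\section{Proofs}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:closed}}
(a) Proposition~\ref{prop:dim}, with the single set $\K$, gives at most $|\F|^2$ helpers with edge $\rho(\eps)/3$. On $\K^M$, let these helpers ignore the block. Their edge is then the edge under $\frac1M\sum_iP_i\in\conv\K$, which obeys the same bound. Apply Theorem~\ref{thm:main}(a) with $\delta=\eps/2$, and note that the error never exceeds $2$.

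(b) Fix $P\in\K$ and a pair with $\|f-f'\|>8\eps$. Consider the two instances with rewards $\pm B$, independent of $s'$ given $(s,a)$, and means $R_f$ and $R_{f'}$. Two signs with means $u,u'\in[-\frac12,\frac12]$ have KL divergence at most $(u-u')^2/(1-u'^2)$. So the two datasets have KL divergence at most $4n\|b^P_{f,f'}\|^2_{2,\mu}/(3B^2)$. By Markov's inequality, the event $\|y-f\|<4\eps$ has probability at least $3/4$ under $f$ and at most $1/4$ under $f'$. By Pinsker's inequality the divergence is at least $1/2$. Minimize over $P$ and the pair.

(c) Each $\K^M$ satisfies Assumption~\ref{asm:noise}, with $P_0$ acting within blocks. Theorem~\ref{thm:main}(b) gives a $(3\eps,\alpha)$-weakly complete class $\G_M$, where $\alpha=2\eps^2/(\eta n)$ and $\ln|\G_M|=O(\ln M)$ as $M\to\infty$.

Fix a pair with $\|f-f'\|>3\eps$ and a kernel $\bar P\in\conv\K$. Draw $P_1,\dots,P_M$ i.i.d.\ from a distribution on $\K$ with mean $\bar P$, and let $Q^\star=f'$. For $g\in\G_M$, let $w_i$ be the restriction of $f-g$ to block $i$. This helper achieves $\frac1M\sum_i\Gamma(w_i,b^{P_i}_{f,f'})$. The summands are independent and bounded by $33$ in absolute value. By Eq.\eqref{eq:gain}, their means are at most $\|b^{\bar P}_{f,f'}\|_{2,\mu}^2$. Hoeffding's maximal inequality gives
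\[
\alpha\le\E\big[\edge_{\G_M}(f)\big]\le\|b^{\bar P}_{f,f'}\|_{2,\mu}^2+33\sqrt{2\ln|\G_M|/M}.
\]
Letting $M\to\infty$ yields $\rho(3\eps)\ge\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:policy}}
(a) By Eq.\eqref{eq:score}, the set $\{f:\score(f)\le\beta\}$ contains $Q^\star$, and all its members have edge below $\alpha$. Output a policy that minimizes the maximum of $\|\Delta_f^\pi\|_e$ over this set.

(b) Let $T_{f,s}$ be $\Delta_f^{\hat\pi}(s,\cdot)-1\in[-1,1]$, averaged over the algorithm's randomness. Set $\G=\{f-w:f\in\F,\ s\in\Scal,\ w\in\W_{T_{f,s}}\}$. Given an instance with environment $e$ and $Q^\star=f^\star$, define $\pi(a|s)=\E_{e,f^\star}[\hat\pi(a|s)]$. By linearity, $\Delta_f^\pi=\E_{e,f^\star}\Delta_f^{\hat\pi}$. If $\edge_\G(f)<\alpha$, Proposition~\ref{prop:extract} gives $\|\Delta^\pi_f-\E_{e,f}\Delta_f^{\hat\pi}\|_\infty<\eps$. The guarantee on $(e,f)$ and Jensen's inequality give $\|\E_{e,f}\Delta_f^{\hat\pi}\|_e\le\eps$. Hence $\|\Delta_f^\pi\|_e\le2\eps$. \qed

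\subsection{Proof of Proposition~\ref{prop:tight}}
Use one action, the norm $\|\cdot\|_\infty$, and states $x_1,\dots,x_k,v_{+1},v_{-1},\bot$. Let $\mu$ be uniform on the $x_i$. Let $\F=\{0,f\}$, where $f(v_{\pm1})=\pm1$ and $f=0$ elsewhere. There is one environment for each $\sigma\in\{\pm1\}^k$, in which $x_i$ moves to $v_{\sigma_i}$ with probability $c$. We take $c=1/2$ in (i) and (ii), and $c=1$ in (iii). In (ii) there is also a state for each sign vector, and $x_i$ moves to the state named $\sigma$ with probability $1/4$. All other moves go to $\bot$.

When $Q^\star=0$, the Bellman error of $f$ at $x_i$ is $b(x_i)=-c\sigma_i/2$. Fix $w$ with $v=\|w\|^2_{2,\mu}>0$ and draw $\sigma$ uniformly. By Hoeffding's inequality,
\[
\Pr[\Gamma(w,b)\ge\alpha]\le\exp\Big(-\frac{k(\alpha+v)^2}{2c^2v}\Big)\le e^{-2k\alpha}.
\]
A weakly complete class must serve every $\sigma$, so $|\G|\ge e^{2k\alpha}$.

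For the learners, note that the mean reward at $x_i$ is $0$ if $Q^\star=0$ and $-c\sigma_i/2$ if $Q^\star=f$. In (i), the product of two rewards observed at the same state has mean $0$ or $1/16$. A constant number of disjoint such pairs decides between the two cases, and $O(\sqrt k)$ samples contain them with high constant probability. In (ii) and (iii), the next states reveal $\sigma_i$, and $\sigma_ir$ has mean $0$ or $-c/2$. So $O(1)$ samples suffice. \qed

\subsection{Proof of Proposition~\ref{prop:nostates}}
For $f\in\F$ let $T_f=2\Pr[\|y-f\|<4\eps\mid\text{data}]-1$. If $\|f-f^\star\|>8\eps$, Markov's inequality gives $\E_{e,f}T_f-\E_{e,f^\star}T_f\ge1$. Apply Lemma~\ref{lem:interp} with its parameter $\eps$ equal to $1$. The sum in that lemma has mean at least $1/(6n)$ and never exceeds $1/3$. It is therefore at least $1/(12n)$ with probability at least $1/(4n)$ over $D$. By Eq.\eqref{eq:convert}, such a $D$ gives edge at least $1/(\eta n)$.

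Under every $p_\tau$, the transitions $(s,a,s')$ have the same law as in the real data. Hence, with probability at least $1/(4n)$, a batch of $2n-1$ real transitions becomes such a $D$ under some assignment of rewards from $\{0,\pm4/\eta\}$. Take $\lceil4n\ln(2|\F|/\delta)\rceil$ independent batches. Include the helper $f-w_{\sigma,D}$ for every $f$, sign, batch and assignment. There are $3^{2n-1}$ assignments per batch, which gives the size bound. A union bound over $f$ gives the probability bound. \qed

\subsection{Proof of Proposition~\ref{prop:traj}}
Steps after the end of an episode are treated as zero-reward transitions of the absorbing state. Given the history, $r+\gamma V_f(s')$ has mean $(\T f)(s,a)$, so the proof of part (a) is unchanged.

For part (b), use the canonical instances, with reward $0$ at the absorbing state. They produce at most $Z$ different episodes, and only the last reward of an episode can be nonzero. Let $\Omega$ be the set of histories of length at most $L$ that avoid the absorbing state. Let $z_\omega^\pm$ be the episode that follows $\omega$ and then terminates with reward $\pm4/\eta$. The probabilities of all other episodes do not depend on $f$. Lemma~\ref{lem:interp} thus applies with $q(\omega)=\eta L\mu(\omega)$, $u_0=R_{f^\star}/4$ and $u_1=R_f/4$, evaluated at the last pair of $\omega$. Let $w=4h_{\sigma,D}$ on $\Omega$ and $w=0$ elsewhere. Then Eq.\eqref{eq:convert} holds with $16/(\eta L)$ in place of $16/\eta$, and the rest of the proof is the same. \qed

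\subsection{Proof of Theorem~\ref{thm:valid}}
Let $\Z=\Scal\times\Acal\times\mathcal R\times\Scal$, fix $f$, and let $T:\Z^n\to[0,1]$ be the probability that the procedure discards $f$. Recall that $\delta_f=f(s,a)-r-\gamma V_f(s')$. It is at least $2$ when $r=-B$ and at most $-2$ when $r=B$. Let
\[
\mathcal N=\Big\{q\in\Delta(\Z):\ \sum_{r,s'}q(s,a,r,s')\,\delta_f=0\ \text{ for all }(s,a)\Big\}.
\]
This set is convex and compact. Each $q\in\mathcal N$ is the sample law of an MDP with $Q^\star=f$, since at pairs of zero mass we can balance the rewards $\pm B$. Validity therefore gives $\E_{q^n}T\le1/3$.

Let $\mathcal H$ be the set of at most $nZ'^{\,n-1}$ functions obtained by fixing all but one argument of $T$. Let $\mathcal H_k$ be the set of averages of $k=\lfloor72n^2\ln(2Z')\rfloor+1$ members of $\mathcal H$. For $h\in\mathcal H_k$ put $M_h=\max_{q\in\mathcal N}\E_qh$. For each $(s,a)$, every law of $(r,s')$ with $\E\delta_f=0$ has $\E h\le M_h$. By linear programming duality there is a number $w_h(s,a)$ with
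\begin{equation}\label{eq:dual}
h(s,a,r,s')-M_h\le w_h(s,a)\,\delta_f\qquad\text{for all }(r,s').
\end{equation}
Taking $r=\pm B$ shows that $|w_h|\le1$. Let $\G$ consist of the functions $f-w_h/(6n)$, over all $f$ and all $h\in\mathcal H_k$. It has the stated size.

Now let $p$ be any sample law with $\E_{p^n}T\ge2/3$, and let $q\in\mathcal N$. Replacing $p$ by $q$ one coordinate at a time shows that some $h\in\mathcal H$ has $\E_ph-\E_qh\ge1/(3n)$. By the minimax theorem, a single $\bar h\in\conv\mathcal H$ achieves this for all $q\in\mathcal N$. Sample $k$ functions from the mixture that defines $\bar h$. By Hoeffding's inequality and a union bound over $\Z$, with positive probability their average $h\in\mathcal H_k$ has $\|h-\bar h\|_\infty\le1/(12n)$. For this $h$ we have $\E_ph-M_h\ge1/(6n)$.

Taking the expectation of Eq.\eqref{eq:dual} under $p$ gives $\langle w_h,f-\T f\rangle_\mu\ge1/(6n)$. Hence
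\[
\edge_\G(f)\ge\Gamma\Big(\frac{w_h}{6n},\,f-\T f\Big)\ge\frac{2}{36n^2}-\frac1{36n^2}=\frac1{36n^2},
\]
as claimed. \qed

\end{document}
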